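# EXACT LAWS AND SADDLEPOINT APPROXIMATIONS FOR CONVEX M ESTIMATES

Claude

*Autonomous unpublished manuscript*

We study the minimizer of a U statistic of order $m$ whose kernel is convex, but need not be differentiable, in a $d$ dimensional parameter. If integrating out one observation removes the kinks of the kernel, an exact identity reduces the linearly tilted problem to subsamples of size at most $md$. For $m=1$ and bounded scores with a convolution power of bounded density, this gives the finite sample law of the estimate and a saddlepoint expansion to all orders. For every $m$, with bounded nondegenerate scores and a nondegenerate $C^2$ risk, we find large deviation probabilities near the true value up to a constant factor. Under further conditions we find their exact asymptotics. These conditions are verified, for suitable densities, for Hodges–Lehmann estimates and Oja's median.

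**Key words and phrases:** M estimates, U statistics, convexity, Monge–Ampère measure, saddlepoint approximation, large deviations, Edgeworth expansion, $L^1$ median, Oja median.

**AMS subject classification:** Primary 62E15, 62F12; secondary 60F10, 62E20, 62H12.

**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. and let $q(\theta,x_1,\dots,x_m)$ be convex in $\theta\in\mathbb R^d$. The minimizer $\theta_n$ of the U statistic with kernel $q(\theta,\cdot)$ estimates the minimizer $\theta_0$ of its expectation. Haberman (1989) and Niemiro (1992) for $m=1$, and Bose (1996) for all $m$, showed that convexity can replace smoothness in the first order theory. See Brunel (2025) and Ferger (2025) for recent developments. In particular, if the subgradients have an exponential moment near $\theta_0$, then by Theorem 3 of Bose (1996) there is for each $\delta>0$ an $\alpha>0$ with

$$P(|\theta_n-\theta_0|>\delta)=O(e^{-\alpha n}).\tag{1.1}$$

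The exponent is not identified. The Bahadur representation also gives limited information about the law of $n^{1/2}(\theta_n-\theta_0)$, because its remainder can be as large as $n^{-1/4}$ (Kiefer (1967)).

Much more is known for smooth criteria with $m=1$. Field (1982) gave a saddlepoint approximation to the density of $\theta_n$ with relative error $O(n^{-1})$. Skovgaard (1990), Jensen and Wood (1998) and Almudevar, Field and Robinson (2000) derived exact formulas of Kac–Rice type and approximations based on them. These formulas contain the derivative of the score at the estimate, whereas a nonsmooth convex criterion is often minimized at a point where the score jumps. For $d=1$ one can use the monotonicity of the score instead (Daniels (1983)). For regression quantiles, linear programming gives an exact density (Koenker and Bassett (1978)), which Portnoy (2012) used to obtain a nearly root $n$ normal approximation. We know of no such theory for general convex criteria, and of no saddlepoint formula for multivariate estimates with $m\ge2$.

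We show that convexity is enough for results of this precision. Theorem 1 says that at most $md$ observations at a time contribute curvature, while the others enter only through a sum of scores. For $m=1$ it leads to the exact law and its complete expansion (Theorem 2). In linear models with a smooth error density, Field's formula and Edgeworth expansions of every order then hold for arbitrary Lipschitz convex losses (Theorem 3). For general $m$, a separate argument gives the exact order of the probability in (1.1) for small $\delta$ (Theorem 4) and, under additional conditions, the constant (Theorem 5).

There are some limits to these results. Theorems 2–5 assume bounded subgradients. Theorems 2 and 3 need a density condition on the score, which excludes lattice scores. Theorems 4 and 5 hold in a fixed neighbourhood of $\theta_0$, and for $m\ge2$ we obtain only the leading term.

Several tools are borrowed. The expansion of a Monge–Ampère measure into mixed measures is classical (see Hug, Mussnig and Ulivelli (2024)); we use a form that also records the value of the subgradient. The Fourier argument in Lemma 3 follows Stone (1965). Determinants like the one in Theorem 5 occur in the Laplace approximations of Bolthausen (1986).

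The theorems and examples are in Section 2. Section 3 contains the proofs and ends with three lemmas.

**2. Main results and examples.** Let $X,X_1,X_2,\dots$ be i.i.d. with law $F$ on a measurable space. Write $U_nk$ for the U statistic with kernel $k$ based on $X_1,\dots,X_n$. We always assume:

(I) $q(\theta,x_1,\dots,x_m)$ is real valued, convex in $\theta$, and measurable and symmetric in the $x_i$.

(II) $Q(\theta)=Eq(\theta,X_1,\dots,X_m)$ is finite everywhere and has a unique minimizer $\theta_0$.

Let $\theta_n$ be any measurable minimizer of $Q_n(\theta)=U_nq(\theta,\cdot)$, with $\theta_n=\infty$ when there is none. The *score* $g$ is the subgradient of $q$ of least norm. The next conditions refer to an open set $N\subset\mathbb R^d$.

(III) For almost every $(x_2,\dots,x_m)$ the following holds: for each $\theta\in N$, the function $q(\cdot,X,x_2,\dots,x_m)$ is almost surely differentiable at $\theta$.

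(IV) $|g(\theta,\cdot)|\le b<\infty$ for all $\theta\in N$.

(V) $m=1$, and for some $j_0$ the sum $\sum_{i\le j_0}g(\theta,X_i)$ has a density bounded uniformly in $\theta\in N$.

(VI) $\theta_0\in N$ and $Q$ is $C^2$ on $N$. Both $\nabla^2Q(\theta_0)$ and the covariance matrix of $E[g(\theta_0,X_1,\dots,X_m)\mid X_1]$ are positive definite.

Directional derivatives of convex functions commute with expectation. So $Q$ is differentiable at $\theta$ if and only if $q$ is almost surely differentiable there. For $m=1$, (III) thus says only that $Q$ is differentiable on $N$.

For a set $s=\{i_1,\dots,i_m\}$ put $q_s(\theta)=q(\theta,X_{i_1},\dots,X_{i_m})$, and define $g_s$ likewise. For a finite index set $J$ put

$$\phi_J=\sum_{s\subset J}q_s,\qquad G_J=\sum_{s\subset J}g_s .$$

For almost every $v\in\mathbb R^d$ the function $\phi_J(\theta)-v'\theta$ has at most one minimizer, since the conjugate of $\phi_J$ is differentiable almost everywhere on its domain. When the minimizer exists and is unique, call it $T_J(v)$. Write $[n]=\{1,\dots,n\}$, so that $T_{[n]}(0)=\theta_n$ whenever the left side is defined. Define a signed measure $M_J$ on $N\times\mathbb R^d$ by

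$$\int\psi\,dM_J=\sum_{K\subset J}(-1)^{|J\setminus K|}\int\psi\big(T_K(v),\,v+(G_J-G_K)(T_K(v))\big)\,dv .\tag{2.1}$$

Such integrals extend over those $v$ for which the minimizer is defined and lies in $N$. Note that $M_J$ depends only on the $X_i$ with $i\in J$.

THEOREM 1. *Assume (III). Almost surely every $M_J$ is nonnegative, and $M_J=0$ when $|J|>md$. For every $n$ and every Borel $\psi\ge0$,*

$$\int\psi(T_{[n]}(v),v)\,dv=\sum_{J\subset[n],\ |J|\le md}\int\psi\big(\theta,\,v+G_{[n]}(\theta)-G_J(\theta)\big)\,M_J(d\theta,dv).\tag{2.2}$$

The approximations use tilted laws $F_t$, with expectation $E_t$, which solve

$$\frac{dF_t}{dF}(x)=e^{\lambda(t)'\gamma_t(x)+I(t)},\qquad \gamma_t(x)=mE_tg(t,x,X_2,\dots,X_m),\qquad E_t\gamma_t(X)=0.\tag{2.3}$$

Thus $t$ is the true value under $F_t$, and $I(t)$ is the Kullback–Leibler divergence of $F_t$ from $F$. Put

$$\Sigma(t)=E_t\gamma_t\gamma_t',\qquad \sigma_n(t)=(n/2\pi)^{d/2}\,e^{-nI(t)}\,\{\det\Sigma(t)\}^{-1/2}.$$

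For $m=1$, (2.3) is the saddlepoint equation $E[g(t,X)e^{\lambda'g(t,X)}]=0$. In this case let $N^*$ be the set of $t\in N$ where it has a root. Put $M_k=EM_{[k]}$ and $\beta(A)=E\operatorname{vol}(\partial\phi_{[d]}(A))$. Under (V), $\sum_{i\le j}g(\theta,X_i)$ has a bounded continuous density $p_j(\theta,\cdot)$ for $j\ge2j_0$.

THEOREM 2. *Let $m=1$, assume (III)–(V), and let $n\ge2j_0+d$.*

*(a) Almost surely, a minimizer of $Q_n$ that lies in $N$ is the only minimizer. For Borel $A\subset N$,*

$$P(\theta_n\in A)=\sum_{k=1}^d\binom nk\int_{A\times\mathbb R^d}p_{n-k}(\theta,-v)\,M_k(d\theta,dv).\tag{2.4}$$

*(b) The set $N^*$ is open. Uniformly over Borel subsets $A$ of any compact subset of $N^*$,*

$$P(\theta_n\in A)=\{1+O(n^{-1})\}\,n^{-d}\sum_{k=1}^d\binom nk\int_{A\times\mathbb R^d}\sigma_n(\theta)\,e^{\lambda(\theta)'v+kI(\theta)}M_k(d\theta,dv).\tag{2.5}$$

*There are also locally bounded functions $a_0,a_1,\dots$ such that, for every $l$ and locally uniformly on $N^*$, the density of $\theta_n$ with respect to $\beta$ is $\sigma_n(\theta)\{\sum_{j<l}a_j(\theta)n^{-j}+O(n^{-l})\}$.*

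Theorem 2 assumes no second derivative of either $q$ or $Q$. In linear models the coefficients are smooth, however rough the loss is.

THEOREM 3. *Let $X=(W,Y)$, where $W$ is a bounded $p\times d$ matrix and $Y\in\mathbb R^p$. Let $q(\theta,X)=\rho(Y-W\theta)-\rho(Y)$ with $\rho$ convex and Lipschitz. Suppose $Y$ has a $C^\infty$ conditional density $f(y|W)$. Suppose that, for some $\delta>0$, this density and each of its derivatives in $y$ are bounded by constant multiples of $(1+|y|)^{-p-\delta}$. Assume (V), and let $\nabla^2Q$ be positive definite on $N$.*

*(a) Let $q^\epsilon$ be obtained by mollifying $\rho$. The limit*

$$\Delta(\theta)=\lim_{\epsilon\to0}\det E\big[e^{\lambda(\theta)'\nabla q^\epsilon(\theta,X)+I(\theta)}\,\nabla^2q^\epsilon(\theta,X)\big]$$

*exists and is positive on $N^*$. For every $l$, locally uniformly on $N^*$, the Lebesgue density of $\theta_n$ is*

$$\sigma_n(\theta)\Delta(\theta)\Big\{1+\sum_{1\le j<l}c_j(\theta)n^{-j}+O(n^{-l})\Big\}.\tag{2.6}$$

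*The functions $I,\Sigma,\Delta$ and $c_j$ are $C^\infty$.*

*(b) Suppose $\theta_0\in N$. Let $H=\nabla^2Q(\theta_0)$ and let $\varphi$ be the centred normal density with covariance $H^{-1}\Sigma(\theta_0)H^{-1}$. There are polynomials $P_j$ such that, for every $l$,*

$$\sup_{A\ \mathrm{Borel}}\Big|P\{n^{1/2}(\theta_n-\theta_0)\in A\}-\int_A\varphi\Big(1+\sum_{1\le j<l}n^{-j/2}P_j\Big)\Big|=O(n^{-l/2}).$$

We return to general $m$. Under (IV) and (VI), Lemma 1 below provides a solution of (2.3) for $t$ near $\theta_0$. It is continuous in $t$ and has $\lambda(\theta_0)=0$. We always use this solution.

THEOREM 4. *Assume (IV) and (VI). There are an open ball $N_0$ about $\theta_0$ and constants $r,C$ with the following property. For all large $n$, and every $A\subset N_0$ that is a union of open balls of radius $r/n$,*

$$C^{-1}\int_A\sigma_n(\theta)\,d\theta\le P(\theta_n\in A)\le C\int_A\sigma_n(\theta)\,d\theta .$$

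To identify the constant we impose three more conditions, for $t$ in some neighbourhood of $\theta_0$. Let $Q^t(\theta)=E_tq(\theta,X_1,\dots,X_m)$.

(VII) $Q^t(t+h)-Q^t(t)=\tfrac12h'H(t)h+o(|h|^2)$ uniformly in $t$, with $H(t)$ positive definite.

(VIII) $E\big[E\{|g(t+h,X_1,\dots,X_m)-g(t,X_1,\dots,X_m)|\mid X_1\}^2\big]=o(|h|)$ uniformly in $t$.

(IX) $|E_te^{i\xi'\gamma_t(X)}|<1$ for all $\xi\ne0$.

Because of the conditional expectation, (VIII) allows $g$ to jump when $m\ge2$. For $m\ge2$ put

$$\kappa_t(x,y)=(m-1)\{mE_tg(t,x,y,X_3,\dots,X_m)-\gamma_t(x)-\gamma_t(y)\},$$

and for $m=1$ put $\kappa_t=0$. Let $\mathcal K_t$ be the operator on $L^2(F_t)$ with kernel $\lambda(t)'\kappa_t$. Let $\Pi_t$ be the orthogonal projection onto the span of the coordinates of $\gamma_t$, and let $\mu_j(t)$ be the eigenvalues of $(1-\Pi_t)\mathcal K_t(1-\Pi_t)$. Define

$$D(t)=e^{-\operatorname{tr}(\Pi_t\mathcal K_t)/2}\prod_j\{(1-\mu_j(t))e^{\mu_j(t)}\}^{-1/2}.$$

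The product converges near $\theta_0$, since the Hilbert–Schmidt norm of $\mathcal K_t$ is $O(|\lambda(t)|)$.

THEOREM 5. *Assume (IV) and (VI)–(IX), and let $N_0$ be a small enough open ball about $\theta_0$. Then $\nabla I=-H\lambda$ on $N_0$. Uniformly over the sets $A\subset N_0$ that are unions of open balls of radius $1/n$,*

$$P(\theta_n\in A)=\{1+o(1)\}\int_A\sigma_n(\theta)\,D(\theta)\det H(\theta)\,d\theta .\tag{2.7}$$

Take $A_\delta=\{\theta\in N_0:|\theta-\theta_0|>\delta\}$. By (1.1), $P(\theta_n\notin N_0)=O(e^{-\alpha n})$ for a fixed $\alpha>0$. Also $I$ is continuous and $I(\theta_0)=0$. Hence, for small $\delta$, Theorems 4 and 5 with $A=A_\delta$ describe $P(|\theta_n-\theta_0|>\delta)$ itself. In particular its exponential rate of decay is $\inf_{A_\delta}I$.

EXAMPLE 1 ($L^1$ median, geometric quantiles and their Hodges–Lehmann versions). Let $d\ge2$ and $|u|<1$. Take $q=|\bar x-\theta|-|\bar x|-u'\theta$, where $\bar x=(x_1+\dots+x_m)/m$. Bahadur representations are given by Chaudhuri (1992) for $u=0$ and by Bose (1996).

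PROPOSITION 1. *If $F$ has a bounded density $f$, then Theorems 1, 4 and 5 apply for every $m$. If $m=1$, and $f$ is positive and satisfies the smoothness and decay condition of Theorem 3, then Theorems 2 and 3 apply on every bounded $N$, with $N^*=N$. If moreover $u=0$, $d=2$ and $n\ge12$, the density of $\theta_n$ is exactly*

$$nf(\theta)P\Big(\Big|\sum_{i<n}g_i\Big|\le1\Big)+\binom n2E\Big[\frac{1-(g_1'g_2)^2}{|X_1-\theta||X_2-\theta|}\,p_{n-2}(\theta,-g_1-g_2)\Big],$$

*where $g_i=(\theta-X_i)/|\theta-X_i|$.*

PROOF. Conditions (III) and (IV) are immediate. The mean $\bar X$ has a bounded density, so $E|\bar X-t|^{-3/2}$ is bounded in $t$. It follows that $Q$ is $C^2$ with positive definite Hessian. The inequality

$$|g(t+h,\cdot)-g(t,\cdot)|^2\le4|h|^{3/2}|\bar x-t|^{-3/2}$$

gives (VIII). The error in the second order Taylor expansion of $|z+h|$ is at most $C|h|^{5/2}|z|^{-3/2}$. This gives (VII), because $dF_t/dF$ is bounded. For $\xi\ne0$, the function $\xi'\gamma_t$ is strictly decreasing along almost every line parallel to $\xi$. So $\xi'\gamma_t(X)$ has no atoms, which gives (IX). The same argument under $F$ completes (VI).

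Now let $m=1$ with $f$ as stated. For bounded $\theta$, the vector $g+u$ has a positive bounded density on the unit sphere. So the saddlepoint equation has a root. The Fourier transform of surface measure is $O(|\xi|^{-(d-1)/2})$, so (V) holds with $j_0=5$.

For the last formula, consider the term indexed by $K$ in (2.1). Away from the data it is $\int\psi(\theta,G_J(\theta))\det\nabla^2\phi_K\,d\theta$. Each $i\in K$ adds $\int_{|v|\le1}\psi(X_i,v+G_J(X_i))\,dv$. This does not depend on $K$, so it cancels in (2.1) unless $J=\{i\}$. In the plane $\det\nabla^2\phi_{[1]}=0$, and $\det\nabla^2\phi_{[2]}$ is the fraction displayed above. Now use (2.4). ∎

EXAMPLE 2 (Regression). In Theorem 3 let $W$ have a bounded density, and let $|\nabla\rho|$ be bounded away from zero almost everywhere. This includes every norm and every quantile loss. For bounded $\theta$, the joint density of $W$ and $z=Y-W\theta$ is at most $C(1+|z|)^{-p-\delta}$. Hence $g=-W'\nabla\rho(z)$ has a bounded density, and (V) holds on bounded sets.

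For the $\tau$th regression quantile, with $W=w'$, substituting $u=\rho_\epsilon'(z)$ gives

$$\Delta(\theta)=\det E\Big[ww'f(w'\theta|w)\int_{\tau-1}^{\tau}e^{I(\theta)-u\lambda(\theta)'w}\,du\Big].$$

Thus the exponential weight in Field's formula is averaged across the jump of the score. If the quantile regression has an intercept, one coordinate of the score is lattice and (V) fails. Theorem 1 still applies, and so does Theorem 4 under (VI).

EXAMPLE 3 (Univariate Hodges–Lehmann estimates). Let $d=1$, $m\ge2$ and $q=|\bar x-\theta|-|\bar x|$, and let $F$ have a bounded positive density. The densities of $F_t$ are uniformly bounded and $L^1$ continuous in $t$. So the density of $\bar X$ under $F_t$ is positive and jointly continuous, which gives (VII). Given $X_1$, the density of $\bar X$ is bounded, which gives (VIII). Finally $\gamma_t$ is strictly decreasing, which gives (IX). The same facts under $F$ give (VI).

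Apply Laplace's method to (2.7), using $I'=-H\lambda$. For fixed $t>\theta_0$ close to $\theta_0$,

$$P(\theta_n>t)\sim\frac{D(t)\,e^{-nI(t)}}{|\lambda(t)|\{2\pi n\Sigma(t)\}^{1/2}} .$$

This is the formula of Bahadur and Ranga Rao (1960) for means, with the extra factor $D(t)$.

EXAMPLE 4 (Oja's median). For the median of Oja (1983), $m=d\ge2$ and $q=|\det(x_1-\theta,\dots,x_d-\theta)|$. Let $F$ have a continuous density $f$ with compact support, such that $\{f>0\}$ is connected and contains $\theta_0$. Condition (III) fails, but Theorems 4 and 5 apply, as we now check. Condition (IV) holds on the support. Condition (VI) is the case $t=\theta_0$, $F_t=F$ of the arguments for (VII) and (IX).

By dominated convergence, $\gamma_t(x)$ is jointly continuous for $x\ne t$. So is the density $f_t$ of $F_t$. The Blaschke–Petkantschin formula gives

$$Q^t(\theta)=c\int_{|u|=1}\int_{\mathbb R}|u'\theta-z|\,a_t(u,z)\,dz\,du .$$

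Here $a_t(u,z)$ is the integral, over $d$-tuples in the hyperplane $\{u'x=z\}$, of $\prod f_t(x_i)$ times the squared volume of their simplex. This function is jointly continuous. Hence $\nabla^2Q^t(\theta)=2c\int uu'a_t(u,u'\theta)\,du$ is jointly continuous and positive definite near $\theta_0$. This proves (VII).

Given $X_1=x$, the directions of the $X_i-x$ have bounded densities on the sphere. So does the normal to the hyperplane through $x,X_2,\dots,X_d$. That hyperplane therefore separates $t$ from $t+h$ with probability at most $C\min(1,|h|/|x-t|)$. The expectation in (VIII) is thus $O(|h|^{3/2})$.

Finally, $q$ is homogeneous of degree one in $\theta-x_1$, so $(t-x)'\gamma_t(x)>0$ for $x\ne t$. Taking $x=t\pm\epsilon\xi$ shows that the continuous function $\xi'\gamma_t$ changes sign on the connected set $\{f>0\}\setminus\{t\}$. The support of its law therefore contains an interval, and (IX) follows.

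**3. Proofs.** The letters $c$ and $C$ denote positive constants that may change from line to line.

PROOF OF THEOREM 1. Fix a closed ball $B=\{|\theta-\theta^*|\le r\}\subset N$. We prove the theorem with all minimizations restricted to $B$. This suffices for two reasons. An interior point of $B$ is the unique minimizer of a convex function over $B$ exactly when it is the unique minimizer over $\mathbb R^d$. Also, countably many such interiors cover $N$.

Let $q^\epsilon_s$ be any smooth convex functions converging pointwise to $q_s$ as $\epsilon\to0$ along a sequence. Add one more function, indexed by the empty set:

$$q^\epsilon_\emptyset(\theta)=\epsilon^{-1}(|\theta-\theta^*|^2-r^2)_+^3 .$$

Let $\phi_K^\epsilon$ be the sum of the $q_s^\epsilon$ over $s\subset K$, including $s=\emptyset$. Let $T_K^\epsilon(v)$ minimize $\phi^\epsilon_K(\theta)-v'\theta$ over $\mathbb R^d$. Almost every $v$ has exactly one preimage under $\nabla\phi_K^\epsilon$. So for continuous $\psi\ge0$ with compact support, and $K\subset J$, the area formula gives

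$$\int\psi\big(T_K^\epsilon(v),\nabla\phi_J^\epsilon(T_K^\epsilon(v))\big)\,dv=\int\psi\big(\theta,\nabla\phi_J^\epsilon(\theta)\big)\det\nabla^2\phi_K^\epsilon(\theta)\,d\theta .\tag{3.1}$$

On the right only the determinant depends on $K$. Let MD denote the mixed discriminant, the symmetric multilinear form with $\mathrm{MD}(A,\dots,A)=\det A$. It is nonnegative on nonnegative definite matrices. By multilinearity and inclusion–exclusion,

$$\sum_{K\subset J}(-1)^{|J\setminus K|}\det\nabla^2\phi^\epsilon_K=\sum_{s_1\cup\dots\cup s_d=J}\mathrm{MD}(\nabla^2q^\epsilon_{s_1},\dots,\nabla^2q^\epsilon_{s_d}).\tag{3.2}$$

This is nonnegative, and the sum on the right is empty if $|J|>md$. It remains to show that the left side of (3.1) converges almost surely to the corresponding integral in (2.1).

The $q_s^\epsilon$ with $s\neq\emptyset$ converge locally uniformly and are bounded below by $-C(1+|\theta|)$. So the distance from $T_K^\epsilon(v)$ to $B$ tends to zero, and each limit point minimizes $\phi_K(\theta)-v'\theta$ over $B$. Hence $T^\epsilon_K(v)\to T_K(v)$ for almost every $v$.

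Let $s\subset J$ with $s\not\subset K$, and choose $i\in s\setminus K$. Conditioning on all observations except $X_i$ fixes $T_K(v)$. By (III) and Fubini's theorem, almost surely $q_s$ is differentiable at $T_K(v)$ for almost every $v$. Gradients of convergent convex functions converge along any sequence that tends to a point of differentiability of the limit (Rockafellar (1970), Theorem 24.5). Therefore

$$\nabla\phi_J^\epsilon(T_K^\epsilon(v))=v+\sum_{s\subset J,\ s\not\subset K}\nabla q_s^\epsilon(T_K^\epsilon(v))\ \longrightarrow\ v+(G_J-G_K)(T_K(v)).$$

The gradients in this sum are locally bounded uniformly in $\epsilon$. So the integrand on the left of (3.1) vanishes outside a fixed bounded set, and dominated convergence applies.

This proves the assertions about $M_J$. Shifting $v$ by $G_J-G_K$ and then by $G_{[n]}-G_J$ shifts it by $G_{[n]}-G_K$. Hence (2.2) is the Möbius inversion of (2.1). ∎

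PROOF OF THEOREM 2. (a) Continue to minimize over $B$, and write $T=T_{[n]}$. Take expectations in (2.2), using the independence of $M_J$ and $G_{[n]}-G_J$. For continuous $w$ and almost every $v$,

$$Ew(T(v))=\sum_{k=0}^d\binom nk\int w(\theta)\,p_{n-k}(\theta,v-u)\,M_k(d\theta,du).\tag{3.3}$$

By (2.2) with $n=k$, the second marginal of $M_k$ is at most Lebesgue measure. The $p_{n-k}(\theta,\cdot)$ are continuous, uniformly bounded and supported in a fixed ball. So the right side of (3.3) is continuous in $v$.

Put $\phi^*(v)=\max_{\theta\in B}\{v'\theta-\phi_{[n]}(\theta)+\phi_{[n]}(\theta^*)\}$. This is a Lipschitz convex function whose subdifferential at $v$ is the set of maximizers. The gradient of $E\phi^*$ is $ET(v)$ almost everywhere, and by (3.3) it has a continuous version. Hence $E\phi^*$ is $C^1$, so $\phi^*$ is almost surely differentiable at $0$.

Thus $T(0)$ is almost surely defined, and $T(v)\to T(0)$ as $v\to0$. It follows that (3.3) holds at $v=0$. The measure $M_0$ is carried by $\partial B\times\mathbb R^d$. Restricting to the interior of $B$ and covering $N$ by such interiors proves (a).

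(b) Put $\Lambda(\theta,\lambda)=\log Ee^{\lambda'g(\theta,X)}$. It is jointly continuous by (III) and (IV), and strictly convex in $\lambda$ by (V). So $N^*$ is open, and $\lambda$, $I$ and $\Sigma$ are continuous on it.

Let $\theta$ range over a compact subset of $N^*$, and let $\chi_\theta$ be the characteristic function of $g(\theta,X)$ under $F_\theta$. Under $F_\theta$ the sum of $j_0$ scores still has uniformly bounded density and support. Plancherel's theorem gives $\int|\chi_\theta|^{2j_0}\le C$. Such a law cannot concentrate near the hyperplanes $\{s:\xi's\in a+2\pi\mathbb Z\}$ with $|\xi|\ge\delta$. So $|\chi_\theta(\xi)|\le1-c_\delta$ for $|\xi|\ge\delta$.

Tilting and Fourier inversion give

$$p_{n-k}(\theta,-v)=e^{\lambda(\theta)'v-(n-k)I(\theta)}(2\pi)^{-d}\int e^{i\xi'v}\chi_\theta(\xi)^{n-k}\,d\xi .$$

The region $|\xi|\ge\delta$ contributes an exponentially small amount to the integral. For $|\xi|<\delta$ with $\delta$ small, $|\chi_\theta(\xi)|\le e^{-c|\xi|^2}$. There we put $\xi=n^{-1/2}\zeta$ and expand in powers of $n^{-1/2}$. Odd powers carry odd polynomials in $\zeta$, which integrate to zero. Uniformly for $|v|\le db$ we obtain

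$$p_{n-k}(\theta,-v)=n^{-d}\sigma_n(\theta)e^{\lambda(\theta)'v+kI(\theta)}\Big\{1+\sum_{1\le j<l}n^{-j}P_{jk}(\theta,v)+O(n^{-l})\Big\}.\tag{3.4}$$

Here $P_{jk}$ is a polynomial in $v$, the entries of $\Sigma(\theta)^{-1}$ and the cumulants of the tilted score.

The measure $M_k$ is nonnegative and, by (IV), carried by $|v|\le kb$. So (3.4) with $l=1$ and (2.4) give (2.5). By (2.2) with $n=d$,

$$\beta(A)=\sum_{k=1}^d\binom dkM_k(A\times\mathbb R^d).$$

Inserting (3.4) in (2.4) and collecting powers of $n$ therefore gives the full expansion. ∎

PROOF OF THEOREM 3. Conditions (III) and (IV) hold because $\rho$ is Lipschitz and differentiable almost everywhere. After the substitution $z=Y-W\theta$, the parameter $\theta$ enters $\Lambda$ only through $f(z+W\theta|W)$. So $\Lambda$ is smooth, and hence so are $\lambda$, $I$, $\Sigma$ and the tilted cumulants.

Let $H_i=\nabla^2q^\epsilon(\theta,X_i)$ and define

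$$\Delta_k=\sum_{K\subset[k]}(-1)^{k-|K|}\det\sum_{i\in K}H_i,\qquad \hat M_k^\epsilon(\theta,\lambda)=E\Big[\Delta_k\exp\Big\{\lambda'\sum_{i\le k}\nabla q^\epsilon(\theta,X_i)\Big\}\Big].$$

By (3.2) and the boundedness of $W$,

$$0\le\Delta_k\le\det\sum_{i\le k}H_i\le\prod_{i\le k}\det(1+H_i)\le\prod_{i\le k}\det\{1+C\nabla^2\rho_\epsilon(z_i)\},$$

where $z_i=Y_i-W_i\theta$ and $\rho_\epsilon$ is the mollified loss. The integral of $\det(1+C\nabla^2\rho_\epsilon)$ over a unit cube is the volume of the image of the cube under $z\mapsto z+C\nabla\rho_\epsilon(z)$. Since $\rho$ is Lipschitz, this is bounded uniformly in $\epsilon$ and in the cube. Hence

$$\sup_\epsilon\int(1+|z|)^{-p-\delta}\det\{1+C\nabla^2\rho_\epsilon(z)\}\,dz<\infty .$$

In the variables $z_i$, the parameter $\theta$ enters $\hat M_k^\epsilon$ only through $\prod f(z_i+W_i\theta|W_i)$. So all derivatives of $\hat M_k^\epsilon$ in $(\theta,\lambda)$ are locally bounded, uniformly in $\epsilon$.

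The penalty in the proof of Theorem 1 vanishes on $B$. That proof and bounded convergence therefore give, for continuous $w$ with compact support,

$$\int w(\theta)\hat M_k^\epsilon(\theta,\lambda)\,d\theta\to\int w(\theta)e^{\lambda'v}M_k(d\theta,dv).$$

By the Arzelà–Ascoli theorem, $\hat M_k^\epsilon$ converges locally uniformly to a smooth function $\hat M_k$. Thus $M_k(d\theta,dv)=M_k(dv|\theta)\,d\theta$, where $M_k(\cdot|\theta)$ has Laplace transform $\hat M_k(\theta,\cdot)$.

It follows that $\beta$ has a locally bounded density. Also, the integral of $e^{\lambda(\theta)'v}P_{jk}(\theta,v)$ against $M_k(dv|\theta)$ is a combination of derivatives of $\hat M_k$ with smooth coefficients, so it is smooth in $\theta$.

Since $\Delta_d=d!\,\mathrm{MD}(H_1,\dots,H_d)$, independence gives

$$\hat M_d^\epsilon=d!\det E[e^{\lambda'\nabla q^\epsilon}\nabla^2q^\epsilon].$$

So $\Delta(\theta)$ exists and equals $e^{dI(\theta)}\hat M_d(\theta,\lambda(\theta))/d!$. It is positive, because the last expectation dominates $c\,E\nabla^2q^\epsilon$, which tends to $c\nabla^2Q$. Now (2.4) and (3.4) give (2.6).

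For (b), note that $\Lambda(\theta,0)=0$ and $\nabla_\lambda\Lambda(\theta,0)=\nabla Q(\theta)$. Hence $\theta_0\in N^*$, $\lambda(\theta_0)=0$, $\Delta(\theta_0)=\det H$, and

$$I(\theta_0+h)=\tfrac12h'H\Sigma(\theta_0)^{-1}Hh+O(|h|^3).$$

Put $\theta=\theta_0+n^{-1/2}u$ in (2.6). For $|u|\le\log n$, Taylor's formula gives the stated density with error $O(n^{-l/2}(1+|u|)^{3l}\varphi(u))$. On the rest of a small fixed ball about $\theta_0$, the density of $u$ is at most $Ce^{-c|u|^2}$. Outside that ball use (1.1). ∎

PROOF OF THEOREM 4. Let $N_1\subset N$ be a closed ball about $\theta_0$ on which Lemma 1 applies and on which $\Sigma$ and $\nabla^2Q$ are positive definite. We shrink it as needed, and let $N_0$ be the concentric open ball of half the radius. All bounds are uniform in $t\in N_1$. Write $\mathbf P=n^{d/2}F_t^n$, and let $\mathbf E$ denote integration with respect to $\mathbf P$. Put

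$$S=\sum_{i\le n}\gamma_t(X_i),\qquad R=nU_ng(t,\cdot)-S,\qquad L(h)=nU_nk_h,$$

where $k_h=n\{q(t+h/n,\cdot)-q(t,\cdot)\}-h'g(t,\cdot)$. Then $L$ is convex and nonnegative, and $\hat h=n(\theta_n-t)$ minimizes $L(h)+h'(S+R)$. By (2.3),

$$n^{d/2}e^{nI(t)}\,Ew(\hat h)=\mathbf E[w(\hat h)e^{-\lambda(t)'S}].\tag{3.5}$$

The density $dF_t/dF$ is bounded above and below. So for $h$ in any bounded set and $n$ large,

$$0\le k_h\le2b|h|,\qquad c|h|^2\le nE_tk_h\le C|h|^2,\tag{3.6}$$

where $c$ and $C$ do not depend on the set. Also $R=nU_n\tilde g$, where $\tilde g=g-m^{-1}\sum_i\gamma_t(x_i)$ has Hoeffding components of orders $2,\dots,m$ only. Let $n'=\lfloor n/2\rfloor$.

*Upper bound.* Fix any $r>0$. Let $k^*$ be the sum of $k_h$ over the vertices $h$ of $[-r-1,r+1]^d$, and let $L^*=nU_nk^*$. If $|\hat h|\le r$, then $-(S+R)$ is a subgradient of $L$ at $\hat h$. Its norm is therefore at most $\max_{|h|\le r+1}L(h)\le L^*$. So $|S|\le|R|+L^*$ on this event.

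For a canonical kernel $k$ of order $j$ with $|k|\le1$, Proposition 2.3 of Arcones and Giné (1993) gives

$$P(|U_nk|>x)\le C\exp(-cnx^{2/j}).$$

For $j\ge2$ and $x\le1$ we have $x^{2/j}\ge x$. Hence $E_t\exp(2an|U_{n'}\tilde g|)\le C$ for some $a>0$ that depends only on $b$, $m$ and $d$. Hoeffding's representation of a U statistic as an average of means of independent terms, together with (3.6), gives

$$E_t\exp(2anU_{n'}k^*)\le(E_te^{Ck^*})^{n}\le(1+C_r/n)^n .$$

By Lemma 2 and the Cauchy–Schwarz inequality, the $\mathbf P$ integral of $e^{a(|R|+L^*)}$ over the event that $S$ lies in a given unit cube is at most $C_r$. Shrink $N_1$ so that $|\lambda(t)|\le a/2$. Summing over cubes, we get for all $y\ge0$

$$\mathbf E[e^{-\lambda(t)'S};\ |\hat h|\le r,\ |S|\ge y]\le C_re^{-ay/4}.\tag{3.7}$$

*Lower bound.* By Lemma 3(a), fix $y$ and $c_0>0$ such that $\Omega=\{|S|\le y\}$ has $\mathbf P(\Omega)\ge c_0$. By Lemma 2, $\mathbf E[|R|^2;\Omega]\le C$. So we may fix $y'$ with $\mathbf P(\Omega,\ |R|>y')\le c_0/4$.

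By (3.6), the variance of $nU_{n'}k_h$ is at most $CnE_tk_h^2\le C|h|^3$. For $e\in[-2,2]^d$, Lemma 2 then gives

$$\mathbf E\big[r^{-4}\{L(re)-E_tL(re)\}^2;\ \Omega\big]\le C/r .$$

A bound on the nonnegative convex function $e\mapsto r^{-2}L(re)$ at the vertices of this cube gives a Lipschitz bound on the unit ball. Apply Chebyshev's inequality and (3.6) at these vertices and on a fixed, sufficiently fine, finite net of the unit sphere. Outside a subset of $\Omega$ of measure $C/r$, we get $L(h)\ge cr^2$ for all $|h|=r$.

Fix $r$ so large that $C/r\le c_0/4$ and $cr>y+y'$. On a subset of $\Omega$ of measure at least $c_0/2$, the function $L(h)+h'(S+R)$ is then positive on $|h|=r$. It vanishes at $0$, so $|\hat h|<r$ on that subset.

With (3.5) and (3.7) we have shown that, for every $r'\ge r$ and large $n$,

$$c\le n^{d/2}e^{nI(t)}P(|\theta_n-t|<r'/n)\le C_{r'}.\tag{3.8}$$

Comparing nested balls with different centres shows that $n|I(t)-I(t')|$ is bounded when $n|t-t'|$ is bounded.

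Given $A$, choose a maximal $r/n$ separated set $\{t_j\}$ among the centres of its balls. The corresponding balls lie in $A$ and have bounded overlap, and their doubles cover $A$. By (3.8), both $P(\theta_n\in A)$ and $\int_A\sigma_n$ are comparable to $n^{-d/2}\sum_je^{-nI(t_j)}$. ∎

PROOF OF THEOREM 5. Use the same notation, with centres $t_n\to t$ in $N_1$. The function $H$ is continuous, since by (VII) it is a uniform limit of continuous functions. Fix $y$. Until further notice, convergence refers to the bounded measures $\mathbf P(\,\cdot\,;|S|\le y)$.

Convexity gives $k_h\le|h|\,|g(t_n+h/n,\cdot)-g(t_n,\cdot)|$. By Hoeffding's variance formula, (VIII) and (3.6),

$$\operatorname{Var}_{t_n}(nU_{n'}k_h)\le CnE_{t_n}\big[E_{t_n}(k_h|X_1)^2\big]+CE_{t_n}k_h^2\to0 .$$

By Lemma 2 and (VII), $L(h)\to h'H(t)h/2$ in measure for each $h$. Also $S+R$ is bounded in measure. Pointwise convergence of convex functions is uniform on compact sets, so the minimizers converge (Hjort and Pollard (1993)):

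$$\hat h+H(t)^{-1}(S+R)\to0\quad\text{in measure}.\tag{3.9}$$

We next find the limit of $R$, which is zero if $m=1$. For $m\ge2$, its second order Hoeffding component is $\frac n2U_n\kappa_{t_n}$, and $\kappa_{t_n}\to\kappa_t$ in $L^2$. Approximate $\kappa_t$ within $\epsilon$ in $L^2(F_t^2)$ by a finite symmetric sum $\sum c_{ij}e_i(x)e_j(x')$. Here $c_{ij}\in\mathbb R^d$, and the $e_i$ are bounded, centred and orthonormal under $F_t$.

Let $R^\epsilon$ be $n/2$ times the U statistic with this kernel, after the $e_i$ are recentred under $F_{t_n}$. Lemma 2 and the orthogonality of Hoeffding components give

$$\limsup\mathbf E[|R-R^\epsilon|^2;\ |S|\le y]\le C_y\epsilon^2 .$$

Let $Z$ be as in Lemma 3(b). By Lemma 2, the sample means of $e_ie_j$ tend to $\delta_{ij}$ in measure. Hence

$$R^\epsilon-\tfrac12\sum c_{ij}(Z_iZ_j-\delta_{ij})\to0\quad\text{in measure}.$$

By Lemma 3(b), in the limit $Z_i$ is the Wiener integral of $(1-\Pi_t)e_i$, independent of $S$.

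Now let $\epsilon\to0$. Then $(S,R)$ converges weakly to $\{(2\pi)^d\det\Sigma(t)\}^{-1/2}ds$ on $|s|\le y$, times the law of

$$R_0=\tfrac12\mathcal I_2\{(1-\Pi_t)\kappa_t(1-\Pi_t)\}-\tfrac12\operatorname{tr}(\Pi_t\kappa_t).$$

Here $\mathcal I_2$ is the double Wiener integral, and the formula is read coordinatewise. The passage to the limit is valid because both terms are $L^2$ continuous in the kernel, $\Pi_t$ having finite rank. With independent standard normal variables $\xi_j$, the variable $\lambda(t)'R_0$ has the law of

$$\tfrac12\sum_j\mu_j(t)(\xi_j^2-1)-\tfrac12\operatorname{tr}(\Pi_t\mathcal K_t).$$

So $Ee^{\lambda(t)'R_0}=D(t)$.

Let $w\ge0$ be continuous with compact support. Combine this limit with (3.5) and (3.9), let $y\to\infty$ using (3.7), and substitute $s=-H(t)h-R_0$. The result is

$$n^{d/2}e^{nI(t_n)}Ew\{n(\theta_n-t_n)\}\to\frac{D(t)\det H(t)}{\{(2\pi)^d\det\Sigma(t)\}^{1/2}}\int w(h)e^{\lambda(t)'H(t)h}\,dh .\tag{3.10}$$

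This holds whenever $t_n\to t$, also along subsequences. So the convergence is uniform and $D$ is continuous.

Let $h_n\to h$. Apply (3.10) at $t_n+h_n/n$ with $w$, and at $t_n$ with $w(\cdot-h_n)$. The two expectations are equal, so

$$n\{I(t_n+h_n/n)-I(t_n)\}\to-\lambda(t)'H(t)h .$$

Summing along segments gives $\nabla I=-H\lambda$. Together with (3.10), this limit also proves (2.7) uniformly over cubes of side $\epsilon/n$ that meet $N_0$, for each fixed $\epsilon>0$.

It remains to approximate $A$ by such cubes. Rescale by $n$, so that $A=\{x:\operatorname{dist}(x,\Gamma)<1\}$ for some set $\Gamma$. Cubes of side $\epsilon$ that meet both $A$ and its complement lie in the layer $|\operatorname{dist}(x,\Gamma)-1|\le\epsilon\sqrt d$.

The volume of this layer within distance 3 of any point of $\Gamma$ is at most some $\omega(\epsilon)$, where $\omega(\epsilon)\to0$ uniformly in $\Gamma$. Indeed, the distance functions vanishing at a given point form a compact family under locally uniform convergence. For each of them the level set $\{\operatorname{dist}=1\}$ is null, since it has no points of density.

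Cover the layer by balls of radius 3 about a maximal 1-separated subset of $\Gamma$. The integrand of (2.7) varies by a bounded factor on each such ball. So its integral over the layer is at most $C\omega(\epsilon)$ times its integral over $A$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

LEMMA 1. *Assume (IV) and (VI). For $t$ near $\theta_0$, equations (2.3) have a unique solution with $\lambda(t)$ small. Both $\lambda(t)$ and $F_t$ are continuous in $t$, the latter in total variation, and $\lambda(\theta_0)=0$.*

PROOF. For a probability density $p$ with respect to $F$, let $\gamma^p(x)=m\int g(t,x,\cdot)\,d(pF)^{m-1}$. Then

$$|\gamma^p|\le mb,\qquad \|\gamma^p-\gamma^{\tilde p}\|_\infty\le m^2b\|p-\tilde p\|_1 .$$

So for small $\lambda$ the map $p\mapsto e^{\lambda'\gamma^p}/\int e^{\lambda'\gamma^p}dF$ is a contraction in $L^1(F)$, uniformly in $t$. By the implicit function theorem, its fixed point $p_{t,\lambda}$ has two uniformly bounded derivatives in $\lambda$. Since $Q$ is differentiable, $g(t,\cdot)$ is $L^1$ continuous in $t$, and hence so is $p_{t,\lambda}$.

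Put $\Psi_t(\lambda)=\int g(t,\cdot)\,d(p_{t,\lambda}F)^m$. Then $\Psi_t(0)=\nabla Q(t)$, which tends to $0$ as $t\to\theta_0$. Moreover $\nabla\Psi_t(0)$ is the covariance matrix of $\gamma^p(X)$ at $p\equiv1$, which by (VI) has a nonsingular limit. The inverse function theorem gives a unique small root $\lambda(t)$, continuous in $t$. ∎

The last two lemmas use the assumptions and notation of the proof of Theorem 4.

LEMMA 2. *Let $k$ be a bounded vector valued kernel of order at most $m$, let $\Phi\ge0$ be convex, and let $B$ be a unit cube. Then for $n\ge2m$,*

$$\mathbf E[\Phi(U_nk);\ S\in B]\le C\,E_t\Phi(U_{n'}k),$$

*where $C$ does not depend on $k,\Phi,B,t$ or $n$.*

PROOF. The vector $\gamma_t$ is bounded and $\Sigma(t)$ is uniformly positive definite. So $|E_te^{i\xi'\gamma_t}|\le e^{-c|\xi|^2}$ for $|\xi|\le\delta$, with $c$ and $\delta$ free of $t$. By Esseen's concentration inequality, a sum of $j$ copies of $\gamma_t(X)$ lies in any unit cube with probability at most $Cj^{-d/2}$.

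Now $U_nk$ is the average of the U statistics based on the subsamples of size $n'$. By Jensen's inequality and symmetry, the left side is at most $\mathbf E[\Phi(U_{n'}k);S\in B]$. Condition on $X_1,\dots,X_{n'}$ and apply the concentration bound to the remaining summands of $S$. ∎

LEMMA 3. *(a) There are $y$ and $c_0>0$ such that $\mathbf P(|S|\le y)\ge c_0$ for all $t\in N_1$ and all large $n$.*

*(b) Assume (IX) and take centres $t_n\to t$. Let $e$ be a finite vector of bounded functions centred under $F_t$, and put $Z=n^{-1/2}\sum_{i\le n}\{e(X_i)-E_{t_n}e\}$. For each $y$, the image of $\mathbf P(\,\cdot\,;|S|\le y)$ under $(S,Z)$ converges weakly to a product measure. The first factor is $\{(2\pi)^d\det\Sigma(t)\}^{-1/2}ds$ on $|s|\le y$. The second is the centred normal law with the covariance of $(1-\Pi_t)e$.*

PROOF. Let $\psi(s)=(2\pi)^{-d}\int e^{i\xi's}\hat\psi(\xi)\,d\xi$, where $\hat\psi$ is smooth with compact support. For fixed $\eta$,

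$$\mathbf E[\psi(S)e^{i\eta'Z}]=\frac{n^{d/2}}{(2\pi)^d}\int\hat\psi(\xi)\Big[E_{t_n}\exp\{i\xi'\gamma_{t_n}+in^{-1/2}\eta'(e-E_{t_n}e)\}\Big]^nd\xi .$$

Under (IX), continuity in $t$ makes the contribution of $|\xi|\ge\delta$ exponentially small. For $|\xi|<\delta$ with $\delta$ small, the $n$th power is at most $Ce^{-cn|\xi|^2}$ in modulus. Put $\xi=n^{-1/2}\zeta$. By dominated convergence the limit is

$$\frac{\hat\psi(0)}{(2\pi)^d}\int e^{-E_t(\zeta'\gamma_t+\eta'e)^2/2}\,d\zeta=\frac{\int\psi}{\{(2\pi)^d\det\Sigma(t)\}^{1/2}}\;e^{-E_t\{(1-\Pi_t)\eta'e\}^2/2}.$$

Take $\psi(s)=\psi_0(s)e^{iu's}$, where $u$ is arbitrary and $\psi_0\ge0$ is of the above form and positive on $|s|\le y$. Lévy's continuity theorem, applied to the measures weighted by $\psi_0(S)$, gives (b).

For (a), take $\eta=0$ and $\psi\ge0$ with $\int\psi=1$ and with $\hat\psi$ supported in $|\xi|<\delta$. Then (IX) is not needed, and compactness of $N_1$ gives $\mathbf E\psi(S)\ge2c$ uniformly for large $n$. By Lemma 2 with $\Phi=1$ and the rapid decay of $\psi$, the event $|S|>y$ contributes at most $c$ when $y$ is large. Hence $\mathbf P(|S|\le y)\ge c/\sup\psi$. ∎
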